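\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\operatorname{clip}}

\title{The Optimal Noise Ball for Weight Averaging in Low-Precision Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the iterates of low-precision SGD gives a model more accurate than the
number format used to train it. On strongly convex objectives with a Lipschitz
Hessian, SWALP reaches squared error $O(\delta^2)$, where $\delta$ is the
quantization gap. We prove that no step size improves this bound, and that a block
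variant reaches $O(\delta^4)$ with the same number of bits per weight. We then
determine the best possible error. For objectives in dimension $d$ with a Lipschitz
$p$-th derivative, the minimax squared error after $T$ gradient samples is
$\Theta(\delta^{2p}d^p+1/T)$, once $1/\delta$ and $T$ exceed a polynomial in the
problem parameters. It is attained without a high-precision copy of the weights on
the training device.
\end{abstract}

\section{Introduction}

Memory on an accelerator is scarce, and a high-precision copy of the weights takes
up much of it. SWALP \citep{swalp} avoids this copy. The accelerator (the
\emph{device}) runs SGD on a fixed-point grid with stochastic rounding. Every $c$
steps it sends its weights to a \emph{host}, which averages them and never replies.

The main theorem of \citet[Theorem~2]{swalp} concerns a $\mu$-strongly convex
objective on $\R^d$ with an $M$-Lipschitz Hessian and gradient noise bounded by
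$G$. With quantization gap $\delta$ and step size $\delta\sqrt d/G$, the average
after a warm-up and $T$ further steps satisfies
\begin{equation}\label{eq:old}
\E\|\bar w-w^*\|^2
=O\!\left(\frac{M^2G^2\delta^2d}{\mu^4}+\frac{c\,G^2}{\mu^2T}\right)+O(T^{-2}).
\end{equation}
The first term is the \emph{noise ball}, the error that longer training does not
remove. Each additional bit per weight divides it by $4$. We ask how small the
noise ball can be made with the same memory and the same one-way link. Under the
same assumptions, the answer is that each bit can divide it by $16$, and by no more.

The loss in \eqref{eq:old} arises because the iterates spread over a distance of
order $\sqrt\delta$ around $w^*$. About half of their fractional bits therefore
hold noise. We instead use some low-order bits as workspace, which keeps the
iterates within a distance of order $\delta$. Our contributions are as follows.
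\begin{itemize}
\item We give a block version of SWALP whose noise ball is $O(\delta^4)$. It uses
the same number of bits per weight, and its host still computes a plain average
(Theorem~\ref{thm:block}).
\item We refine the method to reach
$O\big(M^2\delta^4d^2/\mu^2+G^2/(\mu^2T)\big)$ with an absolute constant, once
$1/\delta$ and $T$ are polynomially large. With a Lipschitz $p$-th derivative, the
noise ball shrinks to order $\delta^{2p}d^p$ (Theorem~\ref{thm:opt}).
\item We prove that the noise ball in \eqref{eq:old} is tight for SWALP at every
stable constant step size and every cycle length, so the algorithm has to change
(Theorem~\ref{thm:swalp}).
\item We prove a lower bound that matches Theorem~\ref{thm:opt} and holds for every
number format with the same word length (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Works}

\paragraph{Low-Precision Convergence.}
\citet{li2017} obtain an $O(\delta)$ noise ball for SGD with low-precision
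accumulators. For the averaged model in this setting, \eqref{eq:old} is the best
bound we know of. ECO \citep{eco} moves rounding errors into the momentum buffer
and bounds the squared gradient norm of the iterates by $O(\delta^2)$.
\citet{kim2026} show that on quadratics the iterates of rounded gradient descent
can stay at error $\Omega(\delta^2d)$ for exponentially long.

Smaller errors are known when full-precision vectors take part in training. HALP
\citep{halp} recenters its grid at a full-precision offset. The result closest to
our rate is that of \citet{zhang2022}, who prove a Wasserstein floor of order
$M\delta^2d/\mu$ for Langevin dynamics with full-precision accumulators. Its square
is the noise ball that we reach without such accumulators. With low-precision
accumulators their floor is of order $\sqrt\delta$.

\paragraph{Saving Memory.}
Randomized block updates are classical \citep{nesterov2012}, and BAdam
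\citep{badam} saves memory by keeping optimizer state only for the active block.
For streaming mean estimation, \citet{wu2026} reuse workspace across groups of
coordinates, at a logarithmic cost in samples, and determine low-order digits
before high-order ones. Recovering a number from its residue and a rough estimate
is modulo quantization \citep{moniqua,mayekar2021}. We use all of these ideas. Our
setting adds two difficulties: the coordinates are coupled through an unknown
nonlinear gradient, and the target accuracy is far finer than the device can store.

\paragraph{Averaging and Bias Reduction.}
The proof of Theorem~\ref{thm:block} has the same two steps as that of
\citet{swalp}: a fourth-moment bound, followed by a linearization in the style of
\citet{polyak1992} and \citet{moulines2011}. Theorem~\ref{thm:opt} also uses the
moment property of dithered quantizers \citep{gray1993,wannamaker2000} and
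Richardson extrapolation, which \citet{dieuleveut2020} applied to the step size of
SGD. Theorem~\ref{thm:lower} uses the standard method of indistinguishable
objectives, and its $1/T$ term is classical \citep{nemirovski1983}.

\section{Methods}

We first fix the number format and the assumptions (Sec~\ref{sec:setting}). We then
present the block algorithm (Sec~\ref{sec:block}) and its refinement
(Sec~\ref{sec:refine}).

\subsection{Quantization and Assumptions}\label{sec:setting}

\textbf{Number format.}
A $W$-bit word represents the multiples of $\delta$ in $[-R,R-\delta]$, where
$R=2^{W-1}\delta$. Its top $W-k$ bits represent the multiples of $\Delta=2^k\delta$
in that range, and its low $k$ bits give the residue modulo $\Delta$. For $h>0$,
let $Q_h$ round each coordinate independently to one of the two adjacent multiples
of $h$, so that $\E Q_h(x)=x$. Then
\begin{equation}\label{eq:round}
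\|Q_h(x)-x\|\le h\sqrt d,\qquad \E\|Q_h(x)-x\|^2\le h^2d/4 .
\end{equation}

\textbf{Memory.}
We count the bits that the device keeps between gradient evaluations. As for SWALP,
the evaluation itself and fresh random numbers are not counted. A \emph{$W$-bit
method} evaluates gradients only at representable points, receives nothing from the
host, and keeps $dW$ bits together with a constant number of scalar registers of
logarithmic length, such as loop indices.

\textbf{Objectives.}
For an integer $p\ge2$, let $\F_p$ be the class of $f\in C^p(\R^d)$ with
\[
\mu I\preceq\nabla^2f\preceq LI,\qquad
\|\nabla^pf(x)-\nabla^pf(y)\|\le M_p\|x-y\|,\qquad \|w^*\|_\infty\le R/2 .
\]
Here $w^*$ is the minimizer and derivatives carry the Euclidean operator norm. We
write $\kappa=L/\mu$ and $M=M_2$. The samples $\tilde f$ are i.i.d., independent of
the algorithm's randomness, and satisfy $\E\nabla\tilde f(w)=\nabla f(w)$ and
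$\|\nabla\tilde f(w)-\nabla f(w)\|\le G$ for all $w$. The algorithms know these
constants. The case $p=2$ is the setting of \eqref{eq:old}, with the condition on
$w^*$ replacing the assumption that overflow never occurs.

\subsection{Algorithm}\label{sec:block}

Algorithm~\ref{alg:block} keeps the weights on the coarser grid $\Delta=2^k\delta$,
where $k\ge1$. It pools the $kd$ freed bits into counters for one block of
coordinates at a time. These counters accumulate a minibatch large enough that the
sampling noise is no larger than the rounding noise. The total number of gradient
samples, warm-up included, is $T=2KB$.

\begin{algorithm}[t]
\caption{Block SWALP}\label{alg:block}
\begin{algorithmic}
\REQUIRE Gap $\Delta$; start $w_0\in\Delta\Z^d\cap[-R,R-\Delta]^d$; a partition of
the coordinates into $m$ blocks (possibly empty); number of averaged models $K$.
\STATE Let $b\ge0$ be the least integer with $2^b\ge G/(L\Delta\sqrt d)$. Set
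$B=4^b$ and $\epsilon=2^{-b}\Delta$.
\FOR{$n=0,\dots,2K-1$}
\STATE If $n\ge K$, send $w_n$ to the host.
\STATE Draw a block $I$ uniformly at random and set $a\leftarrow0\in\R^I$.
\STATE Repeat $B$ times with fresh samples:
$a\leftarrow a+Q_\epsilon\big([\nabla\tilde f(w_n)]_I/(4LB)\big)$.
\STATE Obtain $w_{n+1}$ by adding $Q_\Delta(-a)$ to block $I$ of $w_n$ and clipping
to $[-R,R-\Delta]$.
\ENDFOR
\STATE \textbf{Host returns} $\bar w=\frac1K\sum_{n=K}^{2K-1}w_n$.
\end{algorithmic}
\end{algorithm}

To count memory, note that $\|\nabla\tilde f(w_n)\|\le G+2LR\sqrt d$. Each counter
is therefore an integer multiple of $\epsilon$ with
\[
|a_i|/\epsilon\le\tfrac14 4^b\sqrt d+\tfrac14 2^{b+W}\sqrt d+4^b<2^{2b+W+1}\sqrt d ,
\]
so it fits in $\ell=W+2b+\lceil\frac12\log_2d\rceil+2$ bits. Take
$m=\lceil\ell/k\rceil$ blocks of size at most $\lceil d/m\rceil$. Weights and
counters together then occupy at most $(W-k)d+\ell(d/m+1)\le dW+\ell$ bits, and
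Algorithm~\ref{alg:block} is a $W$-bit method.

\subsection{Correcting the Average}\label{sec:refine}

Our bound for Algorithm~\ref{alg:block} loses a factor $\kappa^2$ in the noise
ball, because rounding errors build up along flat directions. It also loses a
factor $m$ in the $1/T$ term, because each sample updates only one block.
Algorithm~\ref{alg:opt} removes both factors.

Its subroutine $\textsc{Locate}(i)$ estimates coordinate $i$ of the minimizer of
$f$ over the coordinates that are not frozen. It runs Algorithm~\ref{alg:block} in
the top bits of the unfrozen words and averages the single coordinate $i$ on the
device (Lemma~\ref{lem:locate}). With it the device builds \emph{anchors}, which
are grid points within $O(\delta)$ of $w^*$ in every coordinate. It records all the
low bits of an anchor before fixing any high bits. Freezing a coordinate shifts the
minimizer over the others, but the recorded residues correct this shift exactly.

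The parameters are as follows. Let
$\mathcal S=\{\sigma\in\Z_{\ge0}^d:\sum_i\sigma_i<p\}$, $S=|\mathcal S|$ and
$N=S^5$. Let $\lambda_j=(-1)^{j-1}\binom pj$, and let $k$ be least with
$\Delta=2^k\delta\ge8p^2\sqrt{\kappa d}\,\delta$. A \emph{dither} is a sum of $p-1$
independent uniform variables on $[0,1]$. A \emph{rounded sample} at $w$ is
$Q_{G/\sqrt d}(\nabla\tilde f(w))$. Up to scale, this is one increment of SWALP at
the step size used in \eqref{eq:old}.

\begin{algorithm}[t]
\caption{Block SWALP with a corrected average}\label{alg:opt}
\begin{algorithmic}
\FOR{$j=1,\dots,p$ and $n=1,\dots,N$}
\STATE \textbf{1. Low bits.} Unfreeze all words. For $i=1,\dots,d$: let
$x=\textsc{Locate}(i)$, draw a dither $U$, compute
$z_i=j\delta\lfloor x/(j\delta)+U\rfloor$, and store only $z_i\bmod\Delta$, in the
low $k$ bits of word $i$.
\STATE \textbf{2. High bits.} For $i=1,\dots,d$: set word $i$ to the number nearest
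to $\textsc{Locate}(i)$ that has the stored residue, and freeze it. Call the
resulting vector $z^{j,n}$.
\STATE \textbf{3. Sampling.} Send $z^{j,n}$ and $\lfloor T/(3pN)\rfloor$ rounded
samples at $z^{j,n}$. The host forms their mean $y^{j,n}$.
\ENDFOR
\STATE \textbf{4. Stencil.} Let $z$ be the last anchor. For each
$\sigma\in\mathcal S$, send $\lfloor T/(3S)\rfloor$ rounded samples at
$z+\delta\sigma$. The host interpolates their means by a polynomial map
$\hat P:\R^d\to\R^d$ of degree less than $p$.
\STATE \textbf{Host returns} a minimizer $\hat w$ of $\|\hat F\|$ over
$\mathcal C=\{w:\|w-z\|_\infty\le p^2\delta\}$, where
\[
\hat F(w)=\hat P(w)+\sum_{j,n}\frac{\lambda_j}{N}\big(y^{j,n}-\hat P(z^{j,n})\big).
\]
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We state the two upper bounds in Sec~\ref{sec:fourth} and Sec~\ref{sec:minimax},
and the two lower bounds in Sec~\ref{sec:lower}. All proofs are in the appendix.

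\subsection{Convergence of Block SWALP for Strongly Convex Objectives}\label{sec:fourth}

Let $f\in\F_2$, and run Algorithm~\ref{alg:block} with any $m\ge1$ and with
\begin{equation}\label{eq:cond}
\Delta\le R/8,\qquad L\Delta\sqrt d\le2G,\qquad
K\ge32\kappa m\max\Big\{1,\ \ln\frac{\|w_0-w^*\|}{\Delta\sqrt d}\Big\}.
\end{equation}
For $\Delta=2\delta$, the second condition says that the step size used in
\eqref{eq:old} is at most $1/L$. We first show that the iterates settle at a
distance proportional to $\Delta$.

\begin{lemma}\label{lem:ball}
Under these conditions, $\E\|w_n-w^*\|^4\le(46\kappa\Delta^2d)^2$ for all $n\ge K$.
\end{lemma}

The bias of the average is quadratic in this distance, which gives our first result.

\begin{theorem}\label{thm:block}
Under the same conditions, let $M_R=M+8L/R$. After $T=2KB$ gradient samples,
\[
\E\|\bar w-w^*\|^2\le
\frac{1152\,M_R^2\kappa^2\Delta^4d^2}{\mu^2}+\frac{3200\,m\,G^2}{\mu^2T}.
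\]
On the unbounded grid without clipping, the bound holds with $M_R=M$.
\end{theorem}

Taking $k=1$ gives a $W$-bit method with noise ball $O(\delta^4)$ and
$m=O(\log(1/\delta))$. When overflow is ignored, as it is in \eqref{eq:old}, the
ratio of the new noise ball to the old one is $O(L^2\delta^2d/G^2)$. More
generally, for $0<\gamma<1$ and small $\delta$, the choice
$k=\lceil\frac\gamma4\log_2\frac1\delta\rceil$ gives noise ball
$O(\delta^{4-\gamma})$ with $m=O(1/\gamma)$.

Up to logarithms, \eqref{eq:cond} asks for order $\delta^{-2}$ samples, which is
longer than the warm-up of SWALP. By Theorem~\ref{thm:lower} below, every method
needs that many samples to reach even the old noise ball.

\subsection{The Minimax Rate}\label{sec:minimax}

We measure the size of the problem by the dimensionless quantity
\[
X=d+\kappa+\frac{M_pR^{p-1}}{\mu}+\frac{G}{\mu R}+\frac{\mu R}{G}.
\]

\begin{theorem}\label{thm:opt}
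For each $p\ge2$ there is a constant $C_p$, depending only on $p$, with the
following property. If $2^W\ge X^{C_p}$ and $T\ge X^{C_p}$, then there is a $W$-bit
method, using at most $T$ gradient samples and $dW+C_p(W+\log T)$ bits of device
memory, such that for all $f\in\F_p$,
\[
\E\|\hat w-w^*\|^2\le
C_p\left(\frac{M_p^2\,\delta^{2p}d^p}{\mu^2}+\frac{G^2}{\mu^2T}\right).
\]
The method is Algorithm~\ref{alg:block} if $T\le(R/\delta)^3$, and
Algorithm~\ref{alg:opt} otherwise.
\end{theorem}

For $p=2$ the noise ball is $O(M^2\delta^4d^2/\mu^2)$. It depends on neither the
gradient noise nor the smoothness constant $L$, and the $1/T$ term is that of
full-precision SGD. The theorem allows $d$ to be exponentially large in $W$, so the
scalar registers cannot stand in for a second copy of the weights.

This sharpness has costs that Theorem~\ref{thm:block} avoids. The word length must
be at least $C_p\log_2X$, with a constant that we have not optimized. The host of
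Algorithm~\ref{alg:opt} stores a polynomial with $O(d^p)$ coefficients. It also
receives a message for each sample in steps 3 and 4, as the host of SWALP does when
$c=1$.

\subsection{Lower Bounds}\label{sec:lower}

Could a better analysis or a better step size give SWALP itself a smaller noise
ball? The lower bound of \citet[Theorem~3]{swalp} concerns only the last iterate.
The next theorem treats the average and shows that the answer is no.

\begin{theorem}\label{thm:swalp}
Let $M,G>0$, $L=3\mu$ and $\delta\sqrt d\le\min\{\mu/M,\ \mu^3/(M^2G)\}$. There are
$f\in\F_2$ and admissible gradient samples with the following property. Run
$w_{t+1}=Q_\delta(w_t-\alpha\nabla\tilde f_t(w_t))$ on $\delta\Z^d$ from any start,
with any $0<\alpha<2/L$, and average every $c$-th iterate for any $c\ge1$. Then
\[
\lim_{T\to\infty}\E\|\bar w-w^*\|^2\ge\frac{M^2G^2\delta^2d}{7000^2\,\mu^4}.
\]
\end{theorem}

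Finally, Theorem~\ref{thm:opt} cannot be improved by using more memory, two-way
communication, or a different number format.

\begin{theorem}\label{thm:lower}
Let $\delta=2^{1-W}R$. Suppose that $L\ge3\mu$, $M_p(\delta\sqrt d)^{p-1}\le\mu$,
$M_p(\delta\sqrt d)^p\le\mu R$ and $T\ge G^2/(\mu R)^2$. Consider any method that
draws at most $T$ gradient samples. Assume that, for each value of its random seed,
its query points lie in a set of at most $2^{dW}$ points that does not depend on
$f$. Then for some $f\in\F_p$ and some admissible gradient samples, its output
satisfies
\[
\E\|\hat w-w^*\|^2\ge
c_p\left(\frac{M_p^2\,\delta^{2p}d^p}{\mu^2}+\frac{G^2}{\mu^2T}\right),
\]
where $c_p>0$ depends only on $p$.
\end{theorem}

The conditions on $\delta$ and $T$ follow from those of Theorem~\ref{thm:opt}. For
$\kappa\ge3$, the two theorems therefore determine the minimax error of $W$-bit
methods in that range, up to a factor depending only on $p$.

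\section{Conclusion}

The $\delta^2$ noise ball of SWALP comes from its update rule. With the same bits
per weight and the same assumptions, a plain average can reach order $\delta^4$.
This order is optimal, and under $p$-th order smoothness the optimal order is
$\delta^{2p}$. Our results are theoretical, and we have not tested the algorithms
on neural networks. It remains open whether the factors $\kappa^2$ and $m$ in
Theorem~\ref{thm:block} can be removed for very short words, or with a host that
only averages.

\appendix

\section{Overview}

Sec~\ref{app:ball} and Sec~\ref{app:block} analyze Algorithm~\ref{alg:block}. Those
two sections, like the counter bound in Sec~\ref{sec:block}, need only
$\|w^*\|_\infty\le5R/8$. We use this slack in Sec~\ref{app:opt}, which proves
Theorem~\ref{thm:opt}. The lower bounds are proved in Sec~\ref{app:swalp} and
Sec~\ref{app:lower}. For a random vector $Y$ we write
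$\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$.

\section{Proof for Lemma~\ref{lem:ball}}\label{app:ball}

Let $s=\Delta\sqrt d$, $e_n=w_n-w^*$ and $u_n=\nabla f(w_n)/(4L)$. Let $\E_n$
denote expectation given the past at the start of round $n$. We drop the index $n$
within a round. We have $\nabla f(w)=\bar He$ for a symmetric matrix with
$\mu I\preceq\bar H\preceq LI$, so $A=\langle u,e\rangle$ satisfies
\begin{equation}\label{eq:coco}
A\ge4\|u\|^2,\qquad A\ge\frac{\|e\|^2}{4\kappa},\qquad \|u\|\le\frac{\|e\|}4 .
\end{equation}

\textbf{Noise in one round.}
For the analysis, compute $a$ and $v=Q_\Delta(-a)$ on all $d$ coordinates and draw
the block index $J$ afterwards. This does not change the law of the iterates. If
$\Pi_j$ is the coordinate projection onto block $j$, then
$w_{n+1}=\clip(w_n+\Pi_Jv)$.

Write $v=-u+\xi$. By \eqref{eq:round} and $\sqrt B\ge G/(Ls)$, the vector $\xi$ is
a sum of martingale differences of three kinds:
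\begin{itemize}
\item $B$ sampling errors, each of norm at most $s/(4\sqrt B)$;
\item $B$ rounding errors, each of norm at most $s/\sqrt B$ and mean square at most
$s^2/(4B)$;
\item one rounding error of norm at most $s$ and mean square at most $s^2/4$.
\end{itemize}
If $Y$ has mean zero and $\|Y\|\le\beta$, then for fixed $x$,
\[
\E\|x+Y\|^4\le\E\big(\|x\|^2+2\langle x,Y\rangle+\beta^2\big)^2
\le\|x\|^4+6\beta^2\|x\|^2+\beta^4 .
\]
By induction, a sum of martingale differences with norms at most $\beta_t$ has
fourth moment at most $3(\sum_t\beta_t^2)^2$. Here $\sum_t\beta_t^2=33s^2/16$, so
\begin{equation}\label{eq:xi}
\E_n\xi=0,\qquad \E_n\|\xi\|^2\le\tfrac9{16}s^2,\qquad \E_n\|\xi\|^4\le13s^4 .
\end{equation}

\textbf{Second moment.}
Clipping is the projection onto a box that contains $w^*$. Hence
$\|e_{n+1}\|^2\le\|e\|^2+Z_J$, where $Z_j=2\langle e,\Pi_jv\rangle+\|\Pi_jv\|^2$.
By \eqref{eq:xi},
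\begin{equation}\label{eq:sumZ}
\E_n\sum_jZ_j=\E_n\|e+v\|^2-\|e\|^2\le-2A+\|u\|^2+\tfrac9{16}s^2 .
\end{equation}
With \eqref{eq:coco}, this gives
\begin{equation}\label{eq:second}
\E_n\|e_{n+1}\|^2\le\|e_n\|^2+\frac1m\Big(-7\|u_n\|^2+\tfrac9{16}s^2\Big).
\end{equation}

\textbf{Fourth moment.}
Cauchy--Schwarz gives $\sum_j|Z_j|\le2\|e\|\|v\|+\|v\|^2$. Therefore
\[
\sum_jZ_j^2\le8\|e\|^2\|v\|^2+2\|v\|^4\le8\|e\|^2\|v\|^2+16\|u\|^4+16\|\xi\|^4 .
\]
Using \eqref{eq:coco}--\eqref{eq:sumZ} and $16\|u\|^4\le\|e\|^2\|u\|^2$, we get
\begin{align*}
m\big(\E_n\|e_{n+1}\|^4-\|e\|^4\big)
&\le2\|e\|^2\,\E_n\sum_jZ_j+\E_n\sum_jZ_j^2\\
&\le\|e\|^2\big(-4A+11\|u\|^2+6s^2\big)+208s^4\\
&\le-\frac5{16\kappa}\|e\|^4+6s^2\|e\|^2+208s^4\\
&\le-\frac1{8\kappa}\|e\|^4+256\kappa s^4 .
\end{align*}
The last step uses $6s^2\|e\|^2\le\frac3{16\kappa}\|e\|^4+48\kappa s^4$. Iterating,
\[
\E\|e_n\|^4\le\exp\Big(-\frac n{8\kappa m}\Big)\|e_0\|^4+2048\kappa^2s^4 .
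\]
For $n\ge K$ the first term is at most $s^4$ by \eqref{eq:cond}. Since
$2049\le46^2$, the lemma follows. \qed

\section{Proof for Theorem~\ref{thm:block}}\label{app:block}

We keep the notation of Sec~\ref{app:ball}. All sums run over $K\le n<2K$. Let
$H=\nabla^2f(w^*)$ and define
\[
\phi_n=\nabla f(w_n)-He_n,\qquad \chi_n=w_n+v_n-\clip(w_n+v_n),\qquad
D_n=w_{n+1}-w_n .
\]
Then $D_n=\Pi_J(v_n-\chi_n)$, so $\E_nD_n=-(u_n+\E_n\chi_n)/m$. Put
$\zeta_n=D_n-\E_nD_n$. Solving for $\nabla f(w_n)$ and summing gives
\begin{equation}\label{eq:identity}
H(\bar w-w^*)=\frac{4Lm}K\Big(\sum_n\zeta_n-e_{2K}+e_K\Big)
-\frac1K\sum_n\big(\phi_n+4L\,\E_n\chi_n\big).
\end{equation}

\textbf{The bias term.}
Taylor's theorem gives $\|\phi_n\|\le\frac M2\|e_n\|^2$. Each coordinate of $w^*$
is at least $R/4$ from both ends of the clipping interval, and $(x-R/4)_+\le x^2/R$
for all $x$. Hence $\|\chi_n\|\le\|\chi_n\|_1\le\|e_n+v_n\|^2/R$. By
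\eqref{eq:coco} and \eqref{eq:sumZ}, $\|\E_n\chi_n\|\le(\|e_n\|^2+s^2)/R$.
Lemma~\ref{lem:ball} now yields
\begin{equation}\label{eq:bias}
\|\phi_n+4L\,\E_n\chi_n\|_{L^2}\le\tfrac12M_R(46\kappa+1)s^2\le24M_R\kappa s^2 .
\end{equation}
Without clipping, $\chi_n=0$ and $M$ replaces $M_R$.

\textbf{The noise term.}
Sum \eqref{eq:second}, and use $\E\|e_K\|^2\le46\kappa s^2$ and $\kappa m\le K/32$.
This gives
\[
\sum_n\E\|u_n\|^2\le\tfrac17\big(\tfrac9{16}K+46\kappa m\big)s^2\le\tfrac27Ks^2 .
\]
The $\zeta_n$ are martingale differences and $\|D_n\|\le\|\Pi_Jv_n\|$, so
\[
\E\Big\|\sum_n\zeta_n\Big\|^2\le\frac1m\sum_n\E\|v_n\|^2
\le\Big(\frac27+\frac9{16}\Big)\frac{Ks^2}m\le\frac{Ks^2}m .
\]
Also $\|e_{2K}-e_K\|_{L^2}\le2s\sqrt{46\kappa}\le2.5\,s\sqrt{K/m}$. The first term
of \eqref{eq:identity} therefore has $L^2$ norm at most
\[
14Ls\sqrt{m/K}=14Ls\sqrt B\sqrt{2m/T}\le40\,G\sqrt{m/T}.
\]
Here we used $Ls\sqrt B\le2G$. It follows from the minimality of $b$ if $b\ge1$,
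and from \eqref{eq:cond} if $b=0$.

Combining this with \eqref{eq:bias} and $H\succeq\mu I$, we obtain
$\mu\|\bar w-w^*\|_{L^2}\le24M_R\kappa s^2+40G\sqrt{m/T}$. Squaring and using
$(x+y)^2\le2x^2+2y^2$ proves the theorem. \qed

\section{Proof for Theorem~\ref{thm:opt}}\label{app:opt}

Replacing $f(w)$ by $f(Rw)/(\mu R^2)$, we may assume $R=\mu=1$. Then
$\delta=2^{1-W}$, $X\ge4$, and each of $d,L,M_p,G,1/G$ is at most $X$.

In this section $O(\cdot)$ hides constants depending only on $p$, and $\poly$
denotes a quantity bounded by $X^{O(1)}$. For example, $S$, $N$ and $1/G$ are
$\poly$. The constant $C_p$ is chosen last. We may therefore use finitely many
inequalities of the form $\poly\cdot\delta^a\le1$ or $\poly\cdot\log^3T\le T^a$
with fixed $a>0$.

The Hessian of $f$ is Lipschitz with constant $M=O(L+M_p)=\poly$. For $p=2$ this is
assumed. For $p\ge3$, take unit vectors $u,v$ and consider
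$t\mapsto v^\top\nabla^2f(x+tu)v$. Its Taylor polynomial of degree $p-2$ at $0$ is
bounded by $L+M_p$ on $[0,1]$. By the equivalence of norms on polynomials of that
degree, its linear coefficient is $O(L+M_p)$. So Theorem~\ref{thm:block} applies
with $M_R=\poly$.

\subsection{Short runs}

Suppose $T\le\delta^{-3}$. Choose $\Delta=2^k\delta\in[T^{-0.3},2T^{-0.3})$. Since
$T^{-0.3}\ge\delta^{0.9}$, we have $k\ge(W-1)/10$. Also $\ell=O(W)$, so
$m=\lceil\ell/k\rceil=O(1)$.

We have $B\le\poly\cdot T^{0.6}$, so $K=\lfloor T/(2B)\rfloor\ge T^{0.4}/\poly$.
Thus \eqref{eq:cond} holds with $w_0=0$, and $2KB\ge T/2$. By
Theorem~\ref{thm:block}, the mean squared error is at most
$\poly\cdot T^{-1.2}+O(G^2/T)=O(G^2/T)$.

From now on $T>\delta^{-3}$, so $W=O(\log T)$, and we analyze
Algorithm~\ref{alg:opt}. Its coarse gap satisfies $\Delta\le\poly\cdot\delta$. Any
value or query point outside the representable range is clipped. This will not
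happen on the event $\mathcal E$ defined below.

\subsection{Building the anchors}

\begin{lemma}\label{lem:locate}
Let some words, possibly none, be frozen. Let $x^*$ minimize $f$ over the remaining
coordinates, and assume $\|x^*\|_\infty\le5/8$. For an unfrozen $i$, there is a
procedure $\textsc{Locate}(i)$ that returns a number within $\delta/N$ of $x_i^*$
with probability at least $1-T^{-3}$. It uses at most $\poly\cdot T^{2/3}\log^3T$
samples. It writes only to the top $W-k$ bits of the unfrozen words and to
$O(W+\log T)$ further bits.
\end{lemma}

\begin{proof}
Let $\tau=\delta/(2N)$. The restricted problem has dimension $d'\le d$ and the same
bounds $\mu,L,M,G$. A \emph{run} applies Algorithm~\ref{alg:block} to it, starting
from $0$, with $m=d'$ blocks of one coordinate each. Queries treat the low bits of
unfrozen words as zero. A run needs one counter, and one register for the running
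sum of coordinate $i$. It sends nothing to the host.

The first term in Theorem~\ref{thm:block} is at most $\poly\cdot\delta^4\le\tau^2/8$.
Since $B\ge G^2/(L^2\Delta^2d')$, the second is at most $1600d^2L^2\Delta^2/K$.
Some $K\le\poly\cdot W$ makes this at most $\tau^2/8$ and satisfies
\eqref{eq:cond}. By Markov's inequality, the average of coordinate $i$ is then
within $\tau$ of $x_i^*$ with probability at least $3/4$. The run costs
$2KB\le\poly\cdot W\delta^{-2}\le\poly\cdot T^{2/3}\log T$ samples.

We raise the confidence by bisection, starting from $[-1,1]$. At each midpoint $t$,
make $O(\log T)$ independent runs and count how many averages exceed $t$. Keep the
upper half if a majority do, and the lower half otherwise. If $|x_i^*-t|>\tau$,
Hoeffding's inequality shows that we keep the half on the side of $x_i^*$ with
probability at least $1-T^{-4}$. If $|x_i^*-t|\le\tau$, both halves are within
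$\tau$ of $x_i^*$. So, unless a vote fails, $x_i^*$ stays within $\tau$ of the
current interval. After $\lceil\log_2(1/\tau)\rceil=O(W)$ steps the interval has
length at most $2\tau$, and its midpoint is within $2\tau$ of $x_i^*$. A union
bound over the steps finishes the proof.
\end{proof}

Consider one anchor, and suppose that all calls so far have met the accuracy of
Lemma~\ref{lem:locate}. In step 1 no word is frozen, so $x^*=w^*$ and
\begin{equation}\label{eq:anchor}
|z_i-w_i^*|\le p(p-1)\delta+\delta/N\le p^2\delta .
\end{equation}

We show by induction on $i$ that step 2 recovers these same numbers $z_i$. Suppose
that words $1,\dots,i-1$ are frozen at $z_1,\dots,z_{i-1}$. Let $x'$ agree with
them on those coordinates and with $w^*$ on the others. The restricted minimizer
$x^*$ satisfies
\[
\tfrac12\|x^*-w^*\|^2\le f(x^*)-f(w^*)\le f(x')-f(w^*)\le\tfrac\kappa2\,p^4\delta^2d .
\]
Hence $\|x^*-w^*\|\le\Delta/8\le1/8$, and Lemma~\ref{lem:locate} applies. If this
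call is accurate, its output is within $\delta/N+\Delta/8+p^2\delta<\Delta/2$ of
$z_i$. The nearest number with the stored residue is then $z_i$.

Let $\mathcal E$ be the event that all $2dpN=\poly$ calls are accurate. A union
bound over the first inaccurate call gives $\Pr(\mathcal E^c)\le T^{-2}$. The calls
use at most $T/3$ samples in total, and steps 3 and 4 use at most $T/3$ each. The
stencil index takes $O(\log(d+1))=O(W)$ bits. This proves the claims about samples
and memory.

\subsection{The anchors reproduce polynomials}

The first half of the next proof is the classical moment property of dithered
quantizers \citep{gray1993,wannamaker2000}. The second half is Richardson
extrapolation.

\begin{lemma}\label{lem:dither}
Let $x\in\R^d$, let $U$ be a vector of independent dithers, and set
$Z_j=j\delta\lfloor x/(j\delta)+U\rfloor$ coordinatewise. Then
$\sum_{j=1}^p\lambda_j\,\E q(Z_j)=q(x)$ for every polynomial $q$ of degree less
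than $p$.
\end{lemma}

\begin{proof}
Let $V_r$ be a sum of $r$ independent uniform variables on $[0,1]$. We claim that
$y\mapsto\E g(\lfloor y+V_r\rfloor)$ is a polynomial whenever $g$ is a univariate
polynomial of degree at most $r$. This is clear for $r=0$. For $r\ge1$ the function
equals $\int_y^{y+1}\E g(\lfloor t+V_{r-1}\rfloor)\,dt$. It is absolutely
continuous, with derivative $\E g_1(\lfloor y+V_{r-1}\rfloor)$ almost everywhere,
where $g_1(t)=g(t+1)-g(t)$ has degree at most $r-1$. The claim follows by induction.

For each integer $0\le a<p$, the function $\E(\lfloor y+V_{p-1}\rfloor-y)^a$ is
thus a polynomial in $y$. It has period $1$, so it is constant. Therefore
$Z_j=x+j\delta\xi_j$, where the mixed moments of $\xi_j$ of degree less than $p$ do
not depend on $j$. Expanding $q$ around $x$ gives $\E q(Z_j)=h(j)$ for a polynomial
$h$ of degree less than $p$ with $h(0)=q(x)$. The $p$-th finite difference of $h$
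vanishes, which is the stated identity.
\end{proof}

For a function $g$, define $\A g=\sum_{j,n}\frac{\lambda_j}Ng(z^{j,n})$. For
$\sigma\in\mathcal S$, let $q_\sigma(w)=\prod_i((w_i-w_i^*)/\delta)^{\sigma_i}$,
and put $\Theta=\max_\sigma|\A q_\sigma-q_\sigma(w^*)|$. We claim that
\begin{equation}\label{eq:Theta}
\E[\Theta^2\mathbf 1_{\mathcal E}]=O(S/N).
\end{equation}

Define ideal anchors $\tilde z^{j,n}$ by the formula of step 1, with the same
dithers but with $w_i^*$ in place of $x$. They are independent, and
$q_\sigma(\tilde z^{j,n})=O(1)$. By Lemma~\ref{lem:dither}, the sum
$\sum_{j,n}\frac{\lambda_j}Nq_\sigma(\tilde z^{j,n})$ has mean $q_\sigma(w^*)$, and
its variance is $O(1/N)$.

On $\mathcal E$, we can have $z_i^{j,n}\ne\tilde z_i^{j,n}$ only if
$w_i^*/(j\delta)+U$ is within $1/N$ of an integer. This has probability at most
$2/N$, because the fractional part of $U$ is uniform. Each $q_\sigma$ involves
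fewer than $p$ coordinates, and $q_\sigma(z^{j,n})=O(1)$ on $\mathcal E$ by
\eqref{eq:anchor}. Hence
\[
\E\big[(q_\sigma(z^{j,n})-q_\sigma(\tilde z^{j,n}))^2\,\mathbf 1_{\mathcal E}\big]=O(1/N).
\]
The triangle inequality in $L^2$ gives
$\E[(\A q_\sigma-q_\sigma(w^*))^2\mathbf 1_{\mathcal E}]=O(1/N)$. Summing over
$\sigma$ proves \eqref{eq:Theta}.

\subsection{The error of the host}

A rounded sample is unbiased and lies within $2G$ of the true gradient. Let
$\nu=\sum_{j,n}\frac{\lambda_j}N(y^{j,n}-\nabla f(z^{j,n}))$. It is a sum of
martingale differences, so
\begin{equation}\label{eq:nu}
\E\|\nu\|^2\le\sum_{j,n}\frac{\lambda_j^2}{N^2}\cdot
\frac{4G^2}{\lfloor T/(3pN)\rfloor}=O(G^2/T).
\end{equation}

Let $\omega$ be the largest distance between a mean in step 4 and the true gradient
at its stencil point. Conditionally on everything before step 4, the mean of
$\omega^2$ is $O(S^2G^2/T)$. Let $\mathcal E'=\{\omega\le\delta^{5/4}\}$. Since
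$T\delta^{5/2}\ge T^{1/6}$, Hoeffding's inequality in each coordinate gives
\[
\Pr(\mathcal E'^c)\le2dS\exp(-T^{1/6}/\poly)\le T^{-2}.
\]

\textbf{Interpolation error.}
Let $P$ be the Taylor polynomial of $\nabla f$ at $w^*$ of degree $p-1$. Then
$P(w^*)=0$, and
\begin{equation}\label{eq:taylor}
\|\nabla f(w)-P(w)\|\le M_p\|w-w^*\|^p,\qquad
\|\nabla^2f(w)-\nabla P(w)\|\le M_p\|w-w^*\|^{p-1}.
\end{equation}
Put $\Psi=\hat P-P$. On $\mathcal E$, the norm of $\Psi$ at each stencil point is
at most $\Gamma=\omega+M_p(2p^2\delta\sqrt d)^p$.

Newton's formula states that every polynomial $g$ of degree less than $p$ satisfies
\[
g(z+\delta x)=\sum_{\sigma\in\mathcal S}g_\sigma\prod_i\binom{x_i}{\sigma_i},
\]
where $g_\sigma$ is the forward difference of order $\sigma$ at $z$ with step
$\delta$. Each $g_\sigma$ is a combination of stencil values with total absolute
weight at most $2^p$. The space of such polynomials has dimension $S$, so this also
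shows that $\hat P$ exists and is unique.

Apply the formula to $\Psi$. Each product has fewer than $p$ linear factors, and
$\|z-w^*\|_\infty\le p^2\delta$. Expanding around $w^*$ therefore gives, on
$\mathcal E$,
\begin{equation}\label{eq:coef}
\Psi=\sum_{\sigma\in\mathcal S}c_\sigma q_\sigma
\qquad\text{with}\qquad\sum_\sigma\|c_\sigma\|=O(S\Gamma).
\end{equation}

\textbf{The residual at the optimum.}
From the definition of $\hat F$ and $P(w^*)=0$,
\[
\hat F(w^*)=\big(\Psi(w^*)-\A\Psi\big)+\A(\nabla f-P)+\nu .
\]
On $\mathcal E$, the second term has norm $O(M_p(\delta\sqrt d)^p)$ by
\eqref{eq:anchor} and \eqref{eq:taylor}. The first has norm $O(S\Gamma\Theta)$ by
\eqref{eq:coef}. Both $\mathcal E$ and $\Theta$ are determined before step 4.
Conditioning on that history and using \eqref{eq:Theta}, we get
\[
\E[S^2\Gamma^2\Theta^2\mathbf 1_{\mathcal E}]
=O\Big(\frac{S^3}N\Big)\Big(M_p^2\delta^{2p}d^p+\frac{S^2G^2}T\Big).
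\]
With $N=S^5$ and \eqref{eq:nu}, this yields
\begin{equation}\label{eq:resid}
\E\big[\|\hat F(w^*)\|^2\mathbf 1_{\mathcal E}\big]
=O\big(M_p^2\delta^{2p}d^p+G^2/T\big).
\end{equation}

\textbf{From residual to distance.}
On $\mathcal E\cap\mathcal E'$, the cube $\mathcal C$ contains $w^*$. By
\eqref{eq:taylor} and \eqref{eq:coef}, throughout $\mathcal C$,
\[
\|\nabla\hat F-\nabla^2f\|\le\|\nabla P-\nabla^2f\|+\|\nabla\Psi\|
\le\poly\cdot(\delta+\Gamma/\delta)\le\poly\cdot\delta^{1/4}\le\tfrac12 .
\]
Integrating along the segment from $w^*$ to $\hat w$ gives
$\langle\hat F(\hat w)-\hat F(w^*),\hat w-w^*\rangle\ge\frac12\|\hat w-w^*\|^2$.
Since $\|\hat F(\hat w)\|\le\|\hat F(w^*)\|$, it follows that
$\|\hat w-w^*\|\le4\|\hat F(w^*)\|$.

The complement of $\mathcal E\cap\mathcal E'$ has probability at most $2T^{-2}$,
and $\|\hat w-w^*\|^2=O(d)$ always. Its contribution to the mean squared error is
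$O(d/T^2)\le G^2/T$. Together with \eqref{eq:resid}, this proves the theorem. \qed

\section{Proof for Theorem~\ref{thm:swalp}}\label{app:swalp}

\textbf{The objective.}
Let $\rho=2\mu/M$, $q(w)=\sqrt{\rho^2+\|w\|^2}$ and $\psi=q-\rho$. Writing
$w^{(1)}$ for the first coordinate of $w$, define
\[
f(w)=\mu\|w\|^2+\frac\mu3\,w^{(1)}\psi(w).
\]
Fix a unit vector $u$ and put $t=\langle w,u\rangle/q\in[-1,1]$. The first three
derivatives of $\psi$ along $u$ are $t$, $(1-t^2)/q$ and $-3t(1-t^2)/q^2$. Since
$|w^{(1)}|\le q$, the second and third derivatives of $w^{(1)}\psi$ along $u$ are
at most $3$ and $6/\rho$ in absolute value. By Banach's theorem, the norm of a
symmetric multilinear form on Euclidean space is attained with all arguments equal.
Hence $\mu I\preceq\nabla^2f\preceq3\mu I$ and the Hessian is $M$-Lipschitz. Also
$\nabla f(0)=0$, so $w^*=0$.

Let $\eta=(G/\sqrt d)(1,\dots,1)$. The gradient noise is $0$ with probability
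$1/2$, and $\eta$ or $-\eta$ with probability $1/4$ each.

\textbf{The limit of the average.}
The map $w\mapsto w-\alpha\nabla f(w)$ is a strict contraction that fixes $0$. The
noise and the rounding errors are bounded, so the iterates form a Markov chain on a
finite set. With positive probability the noise is $0$ and every coordinate is
rounded toward $0$. This move fixes $0$ and strictly reduces the norm of every
other state. The chain therefore has a single recurrent class, which is aperiodic.

Let $\pi$ be its stationary law. For every $c$, the ergodic theorem gives
$\bar w\to\E_\pi w$ almost surely, and hence in $L^2$. Rounding is unbiased, so
stationarity implies $\E_\pi\nabla f=0$. Since
$\partial_1f\ge2\mu w^{(1)}+\frac\mu3\psi$, we conclude that
\begin{equation}\label{eq:mean}
\|\E_\pi w\|\ge\tfrac16\,\E_\pi\psi .
\end{equation}

\textbf{The spread of the iterates.}
Let $D\in\delta\Z^d$ be the step taken from $w$. Then $\|D\|^2\ge\delta\|D\|_1$.
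Because $\delta\sqrt d\le\rho$, we also have $\|D\|\ge\delta\|D\|_1/\rho$. By
Jensen's inequality,
\[
\E[\|D\|_1\mid w]\ge\frac\alpha4\big(\|\nabla f(w)+\eta\|_1+\|\nabla f(w)-\eta\|_1\big)
\ge\frac{\alpha G\sqrt d}2 .
\]

The function $\psi$ is convex, so
$r(w,D)=\psi(w+D)-\psi(w)-\langle\nabla\psi(w),D\rangle$ is nonnegative. On the
ball of radius $2\rho$ we have $\nabla^2\psi\succeq(\rho^2/q^3)I\succeq I/(12\rho)$.
Suppose $\|w\|\le\rho$. If $\|D\|\le\rho$, then $r\ge\|D\|^2/(24\rho)$. If
$\|D\|>\rho$, convexity in $D$ gives $r\ge\|D\|/24$. In both cases
$r\ge\delta\|D\|_1/(24\rho)$.

Under $\pi$, the mean of $\psi(w+D)-\psi(w)$ is zero, so
$\E r=\alpha\E_\pi\langle\nabla\psi,\nabla f\rangle$. Moreover
$\langle\nabla\psi,\nabla f\rangle\le3\mu\|w\|^2/q\le6\mu\psi$. The step size
cancels, and we obtain
\[
6\mu\,\E_\pi\psi\ge\frac{\delta G\sqrt d}{48\rho}\,\pi(\|w\|\le\rho).
\]
If $\pi(\|w\|\le\rho)\ge1/2$, this gives
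$\E_\pi\psi\ge MG\delta\sqrt d/(1152\mu^2)$. Otherwise
$\E_\pi\psi\ge(\sqrt2-1)\mu/M$, which is larger because
$M^2G\delta\sqrt d\le\mu^3$. The theorem follows from \eqref{eq:mean} and
$6\cdot1152<7000$. \qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

It is enough to prove each of the two terms separately.

\textbf{The noise ball.}
Let $\beta(x)=x_1(1-\|x\|^2)_+^{p+2}$, which is in $C^{p+1}(\R^d)$. Inside the unit
ball, each derivative of $\beta$ along a unit vector $u$ is a fixed polynomial in
$x_1$, $u_1$, $\|x\|^2$ and $\langle x,u\rangle$, all of which lie in $[-1,1]$.
Hence $\|\nabla^2\beta\|$ and $\|\nabla^{p+1}\beta\|$ are bounded by some $C\ge1$
depending only on $p$.

Let $r=\delta\sqrt d/34$. For $\theta\in[-R/4,R/4]^d$, define
\[
f_{\theta,\pm}(w)=\mu\|w-\theta\|^2\pm\frac{M_pr^{p+1}}C\,
\beta\Big(\frac{w-\theta}r\Big),
\]
and let the gradient samples be exact. The $p$-th derivative is $M_p$-Lipschitz.
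The Hessian is within $M_pr^{p-1}\le\mu$ of $2\mu I$. Since $\beta$ is odd, the two
minimizers are $\theta\pm v$ for a vector $v$ that does not depend on $\theta$. The
gradient at $\theta$ has norm $M_pr^p/C$, so
\[
\frac{M_pr^p}{3C\mu}\le\|v\|\le\frac{M_pr^p}\mu\le\frac R4 .
\]
In particular, both functions belong to $\F_p$.

Fix the seed, and draw $\theta$ and the sign uniformly. A ball of radius $r$ has
volume at most $(r\sqrt{2\pi e/d})^d$. The probability that some possible query
point lies within $r$ of $\theta$ is therefore at most
\[
2^{dW}\Big(\frac{r\sqrt{2\pi e/d}}{R/2}\Big)^d
=\Big(\frac{4\sqrt{2\pi e}}{34}\Big)^d\le\frac12 .
\]
When there is no such point, the two signs give identical gradients at every query,
and so give the same output. Its squared error, averaged over the sign, is at least
$\|v\|^2$. Averaging over the seed as well, we find that some $f_{\theta,\pm}$ has
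mean squared error at least $\|v\|^2/2$. This is the first term.

\textbf{The statistical term.}
Let $\tau=1/(4\sqrt T)$ and $\nabla\tilde f(w)=\mu w-\frac G2Y(1,0,\dots,0)$, where
$Y\in\{-1,1\}$ has mean $\tau$ or $-\tau$. The noise is at most $G$. The minimizers
are $\pm\frac G{8\mu\sqrt T}(1,0,\dots,0)$, so both objectives belong to $\F_p$.

The Kullback--Leibler divergence between the two laws of $T$ samples is
$T\tau\ln\frac{1+\tau}{1-\tau}\le\frac83T\tau^2=\frac16$. By Pinsker's inequality,
their total variation distance is less than $1/2$. Under one of the two laws, the
first coordinate of the output therefore fails to have the sign of the minimizer
with probability at least $1/4$. The mean squared error is then at least
$G^2/(256\mu^2T)$. \qed

\end{document}
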